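\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amsfonts}
\usepackage{booktabs}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\poisdist}{\textsf{Pois}}
\newcommand{\invgammadist}{\textsf{InvGamma}}
\newcommand{\gammadist}{\textsf{Gamma}}
\newcommand{\betadist}{\textsf{Beta}}
\newcommand{\tpa}{\textsf{TPA}}
\newcommand{\gpas}{\textsf{GPAS}}

\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{The error distribution of Huber's Poisson mean estimator
from the binomial theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given independent Poisson random variables with a common mean $\mu$,
Huber's Gamma Poisson Approximation Scheme returns an unbiased estimate
whose relative error has the same distribution for every $\mu$.
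The original proof rests on the equivalence of two constructions of the
Poisson point process, together with the laws of uniform order statistics
and of sums of exponentials.  This note gives a short proof that needs
none of these.  The Beta densities used by the scheme, taken over all
values of its input, are the terms of one binomial expansion.  Adding them
and taking a single expectation gives the exact distribution of the
estimate.  Its variance and the bound on the expected number of draws
follow at once.
\end{abstract}

\section{Introduction}

Write $\poisdist(\mu)$ for the distribution that gives mass
$e^{-\mu}\mu^x/x!$ to each nonnegative integer $x$.  Throughout,
$X_1,X_2,\ldots$ are independent $\poisdist(\mu)$ draws, and $\mu > 0$ is
unknown.  An algorithm for estimating $\mu$ reads these draws in order, and
may use further randomness that is independent of them.

\begin{definition}
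The {\em running time} of such an algorithm is the number of draws it
reads.  Its output $\hat\mu$ has {\em relative error} $(\hat\mu/\mu) - 1$.
\end{definition}

\begin{definition}
For a positive integer $k$ and $\theta > 0$, write
$Y \sim \gammadist(k,\theta)$ when $Y$ has density
$\theta^k t^{k-1}e^{-\theta t}/(k-1)!$ on $t > 0$.  In that case write
$1/Y \sim \invgammadist(k,\theta)$.
\end{definition}

The average of $n$ draws has a relative error of variance $1/(n\mu)$, so
its accuracy depends on the unknown.  Huber~\cite{huber2016} removed this
dependence with the Gamma Poisson Approximation Scheme (\gpas{}).  His main
result (Lemmas~1 and~2 of~\cite{huber2016}) is that on input $k \geq 2$,
the scheme has expected running time at most $1 + k/\mu$ and returns
\[
\hat\mu_k \sim \invgammadist(k,(k-1)\mu),
\]
which for $k \geq 3$ has standard deviation $\mu/\sqrt{k-2}$.

The aim here is to prove this result, for the same algorithm, from the
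binomial theorem and the exponential series.  The algorithm and the result
are Huber's.  The contribution of this note is the proof of
Lemma~\ref{LEM:gamma} below.

\subsection{Earlier arguments}

Girshick, Rubin, and Sitgreaves~\cite{girshick1955} estimated the rate of
a Poisson process by observing it until a fixed number of events occur, and
obtained relative error guarantees that do not depend on the rate.
Huber showed how to simulate such a waiting time from discrete data, first
for Bernoulli draws~\cite{huber2013} and then for Poisson
draws~\cite{huber2016}.

The proof in~\cite{huber2016} treats the $X_i$ as the counts of a Poisson
point process in consecutive unit intervals, and identifies a variable
computed by \gpas{} with the $k$th point.  It quotes four results:
\begin{enumerate}
\item counts in intervals are Poisson, and given the counts the points
  are uniform;
\item the gaps between the points of the same process are independent
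  exponentials;
\item a sum of such exponentials is Gamma;
\item an order statistic of independent uniforms is Beta.
\end{enumerate}
That argument explains how one would discover the algorithm, and it is the
only proof for \gpas{} that we know of in the literature.  A textbook
shortcut replaces the second and third results by noting that the $k$th
point is at most $t$ exactly when $[0,t]$ holds at least $k$ points.  This
route still needs the fourth result, the thinning and addition of Poisson
counts, and the identity between Poisson and Gamma tail probabilities.

The proof below uses none of these results, and introduces no random points.
It does not even need the distribution of $X_1 + \cdots + X_i$.  The idea is
to handle all inputs $k$ together, through a generating function in $k$.

The tools are classical.  The substitution of $1 - u + uz$ for $z$ that
appears in the proof is the generating function form of binomial thinning
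(see~\cite{steutel1979}).  Averaging Beta densities over a random count is
familiar from order statistics with random sample
size~\cite{grudzien1980,rohatgi1987}.  In the Bernoulli setting,
Huber~\cite[Lemma~1]{huber2013} used moment generating functions to check
directly that a geometric sum of exponentials is exponential.

Section~\ref{SEC:method} recalls the algorithm and gives the complete proof.
Section~\ref{SEC:applications} recovers the exact error probabilities and
confidence intervals for which the algorithm was designed.

\section{The method}
\label{SEC:method}

Apart from independence, the only property of the draws that is needed is
the following.

\begin{fact}
\label{FCT:series}
If $X \sim \poisdist(\mu)$ and $z > 0$, then
\[
\mean[z^X] = e^{\mu(z-1)}
\quad\text{and}\quad
\mean[Xz^{X-1}] = \mu e^{\mu(z-1)}.
\]
\end{fact}

\begin{proof}
The two means are $e^{-\mu}\sum_{x \geq 0}(\mu z)^x/x!$ and
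$\mu e^{-\mu}\sum_{x \geq 1}(\mu z)^{x-1}/(x-1)!$.
\end{proof}

For integers $0 \leq j < x$, the $\betadist(j+1,x-j)$ distribution has, by
definition, the density
\begin{equation}
\label{EQN:beta}
x\binom{x-1}{j}u^j(1-u)^{x-1-j}, \qquad 0 < u < 1.
\end{equation}

Put $S_0 = 0$ and $S_i = X_1 + \cdots + X_i$.  In this notation Huber's
algorithm reads as follows.  (The variable $W_k$ is called $T'$
in~\cite{huber2016}.)

\begin{center}
\begin{tabular}{rl}
\toprule
\multicolumn{2}{l}{\gpas{} \quad {\em Input:} $k$ \quad
  {\em Output:} $\hat\mu_k$} \\
\midrule
1) & Read draws up to the first index $N$ with $S_N \geq k$ \\
2) & Draw $B \leftarrow \betadist(k - S_{N-1},\ S_N - k + 1)$ \\
3) & $W_k \leftarrow N - 1 + B$ \\
4) & $\hat\mu_k \leftarrow (k-1)/W_k$ \\
\bottomrule
\end{tabular}
\end{center}

Line~1 ends with probability~1, since the draws are independent and each is
positive with probability $1 - e^{-\mu} > 0$.

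\begin{lemma}
\label{LEM:gamma}
For every $k \geq 1$, $W_k \sim \gammadist(k,\mu)$.
\end{lemma}

\begin{proof}
Let $g_k$ be the conditional density of $W_k$ given $X_1,X_2,\ldots$, so
that $W_k$ has density $t \mapsto \mean[g_k(t)]$.  Integer values of $t$
can be ignored, so fix $t = i + u$ with $i \in \{0,1,\ldots\}$ and
$0 < u < 1$.  Write $X = X_{i+1}$.

The value $g_k(t)$ is zero unless line~1 stops at $N = i+1$.  The inputs
for which it stops there are exactly $k = S_i + j + 1$ with $0 \leq j < X$.
For such a $k$, line~2 draws from $\betadist(j+1,X-j)$, so $g_k(t)$
is~\eqref{EQN:beta} with $x = X$.  Hence for $0 < z < 1$, the binomial
theorem gives
\[
\sum_{k \geq 1} g_k(t)z^{k-1}
 = z^{S_i}\sum_{j=0}^{X-1} X\binom{X-1}{j}(uz)^j(1-u)^{X-1-j}
 = z^{S_i}X(1-u+uz)^{X-1},
\]
where all three expressions are zero if $X = 0$.

Take expectations, term by term on the left since the terms are
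nonnegative.  As $z^{S_i} = z^{X_1}\cdots z^{X_i}$, independence and
Fact~\ref{FCT:series} give
\[
\sum_{k \geq 1}\mean[g_k(t)]z^{k-1}
 = e^{i\mu(z-1)}\cdot\mu e^{u\mu(z-1)}
 = \mu e^{-\mu t}e^{\mu tz}.
\]
Comparing coefficients of $z^{k-1}$ yields
$\mean[g_k(t)] = \mu^k t^{k-1}e^{-\mu t}/(k-1)!$.
\end{proof}

Huber's two lemmas now follow from routine properties of this density, as
they do in~\cite{huber2016}.  A linear change of variable shows that
$cW_k \sim \gammadist(k,\mu/c)$ for $c > 0$, and for every integer $m > -k$,
\begin{equation}
\label{EQN:moments}
\mean[W_k^m]
 = \frac{\mu^k}{(k-1)!}\int_0^\infty t^{k+m-1}e^{-\mu t}\,dt
 = \frac{(k+m-1)!}{(k-1)!\,\mu^m}.
\end{equation}

\begin{lemma}
\label{LEM:time}
The running time $N$ of \gpas{} satisfies $\mean[N] \leq 1 + k/\mu$.
\end{lemma}

\begin{proof}
Line~3 gives $N \leq 1 + W_k$.  Apply~\eqref{EQN:moments} with $m = 1$.
\end{proof}

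\begin{lemma}
\label{LEM:output}
For $k \geq 2$, the estimate $\hat\mu_k$ is unbiased, and
\[
\hat\mu_k \sim \invgammadist(k,(k-1)\mu), \qquad
\hat\mu_k/\mu \sim \invgammadist(k,k-1).
\]
In particular, the distribution of the relative error is determined by $k$
alone.  For $k \geq 3$, the standard deviation of $\hat\mu_k$ is
$\mu/\sqrt{k-2}$.
\end{lemma}

\begin{proof}
By scaling, $1/\hat\mu_k = W_k/(k-1) \sim \gammadist(k,(k-1)\mu)$ and
$\mu/\hat\mu_k \sim \gammadist(k,k-1)$.  Taking $m = -1$
in~\eqref{EQN:moments} gives $\mean[\hat\mu_k] = \mu$.  For $k \geq 3$,
taking $m = -2$ gives $\mean[\hat\mu_k^2] = \mu^2(k-1)/(k-2)$, so the
variance is $\mu^2/(k-2)$.
\end{proof}

The restrictions on $k$, implicit in~\cite{huber2016}, are necessary:
$\hat\mu_1 = 0$, and $\hat\mu_2$ has infinite variance.

\begin{example}
To see the first step of Lemma~\ref{LEM:gamma} in a small case, suppose
that $S_i = 4$ and $X_{i+1} = 3$.  The inputs that stop at draw $i+1$ are
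$k = 5,6,7$.  They use $\betadist(1,3)$, $\betadist(2,2)$, and
$\betadist(3,1)$, and weighting these densities by $z^{k-1}$ gives
\[
3(1-u)^2z^4 + 6u(1-u)z^5 + 3u^2z^6 = 3z^4(1-u+uz)^2.
\]
\end{example}

\section{Applications}
\label{SEC:applications}

The guarantees that~\cite{huber2016} draws from \gpas{} can be read off from
Lemma~\ref{LEM:gamma}.  Let $F_k$ be the cumulative distribution function of
$\gammadist(k,1)$, which is the law of $\mu W_k$.  For $k \geq 2$ and
$0 < \epsilon < 1$,
\[
\prob\left(\left|\frac{\hat\mu_k}{\mu} - 1\right| > \epsilon\right)
 = F_k\left(\frac{k-1}{1+\epsilon}\right)
   + 1 - F_k\left(\frac{k-1}{1-\epsilon}\right).
\]
This probability does not involve $\mu$, and it tends to zero as $k$ grows
by Lemma~\ref{LEM:output} and Chebyshev's inequality.  So for any
$\delta \in (0,1)$, the least $k$ that brings it below $\delta$ can be found
before any draws are taken.

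Similarly, set $a = F_k^{-1}(\delta/2)$ and $b = F_k^{-1}(1-\delta/2)$.
Then the interval $[a/W_k,\ b/W_k]$ contains $\mu$ with probability exactly
$1-\delta$.

\begin{example}
For sets $C \subset D$ and a measure $\nu$ with
$0 < \nu(C) < \nu(D) < \infty$, a run of the Tootsie Pop Algorithm (\tpa{})
of Huber and Schott~\cite{huberschott2014}, where it applies, returns a
Poisson draw with mean $\ln(\nu(D)/\nu(C))$.  Use independent runs as the
draws $X_1,X_2,\ldots$ in \gpas{}.  If $\nu(C)$ is known, then
\[
\left[\nu(C)e^{a/W_k},\ \nu(C)e^{b/W_k}\right]
\]
is a confidence interval for $\nu(D)$ of level exactly $1-\delta$.  By
Lemma~\ref{LEM:time}, it costs on average at most
$1 + k/\ln(\nu(D)/\nu(C))$ runs of \tpa{}.
\end{example}

\end{document}
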